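# Sources with the same pairwise distortion distribution: sharp limits for dimension and quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

The pairwise distortion distribution (PDD) has been proposed as a guide to the latent dimension and quantization error of a source. Its exponent at zero gives a lower bound $s$ on the Rényi information dimension (RID). We ask how much more the whole PDD can reveal. For every $s\ge 1/2$ we construct one squared-error PDD that is shared, in each $\mathbb R^N$ with $N>s$, by sources of every RID in $[s,N]$. In particular, a half-dimensional source on a line has exactly the same distance distribution as a source with a density on $\mathbb R^N$. The threshold $1/2$ is optimal, and so is the ratio $2N$ when the higher-dimensional source gives no mass to hyperplanes. Knowing the PDD for all difference distortions at once determines the RID up to a factor of $2$, which is again optimal. The same examples limit any bound on quantization error computed from the PDD.

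## 1. Introduction

The number of bits needed to describe a source accurately is governed by its intrinsic dimension, which may be far below the dimension of the space containing it. The RID [1, 2] makes this precise, since it equals the high-resolution slope of the rate-distortion function [3]. It is hard to estimate, and distances between pairs of samples have long served as a substitute [4].

Nuzman, Chae, Mestav and Mitra [5] develop this approach for compression. They show that the exponent of the PDD at zero bounds the RID from below, and that an integral of the PDD bounds the error of random codebook quantization (RCQ) from below. Chen, Nuzman and Jalali [6] add upper bounds, which use the conditional distribution of the distortion given one sample. They also give mixtures for which the lower bound on the RID is strict. Such examples show only that the exponent loses information. In their mixture of cubes, for instance, every component dimension can still be read from the full PDD.

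Distinct objects with identical pair statistics are well known. They include homometric sets and measures [7, 8], finite configurations [9], and curves and surfaces [10]. Infinite point sets can share a diffraction pattern while having different configurational entropies [11, 12]. If the metric may be designed freely, every atomless law with $0$ in its support is a distance distribution [13, 14]. Measures on sets of any dimension in $(1/2,1)$ can have continuous convolution squares [15]. To our knowledge, none of this work determines how far apart the dimensions of two Euclidean sources with the same PDD can be.

In this paper we find the sharp ratios. The ratio is $2$ if the PDDs agree for every difference distortion. It is $2N$ if they agree for squared error and the higher-dimensional source gives no mass to hyperplanes of $\mathbb R^N$. The upper bounds are short entropy arguments (Proposition 1). The main work is to construct sources that attain them with exactly equal PDDs (Propositions 2 and 3).

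We then show that, for every $s>2$, the RCQ bound of [5] has the correct order $L^{-2/s+o(1)}$ for one source, while a source with the same PDD has error at least $cL^{-2/N}$ under every codebook of size $L$ (Proposition 4). Here $N>s$ is arbitrary. The bounds of [5] therefore cannot be improved at these PDDs, and useful upper bounds need further information, such as that used in [6].

## 2. Background

A *source* is a random vector in a Euclidean space with finite second moment. A prime on a random variable denotes an independent copy, and $\|\cdot\|$ is the Euclidean norm.

**Definition 1 (PDD and pairwise dimension [5]).** The PDD of $X$ under a distortion $\rho$ is $\tilde F_X(r)=P[\rho(X,X')\le r]$. Its pairwise dimension is
$$d_P(X)=\lim_{r\to0}\frac{\log\tilde F_X(r)}{\log r}.$$
Unless stated otherwise, $\rho(x,y)=\|x-y\|^2$, so that $2d_P$ is the correlation dimension.

**Definition 2 (Twins).** Sources $X$ and $Y$ are *twins* if $\tilde F_X=\tilde F_Y$. They are *strong twins* if $X-X'$ and $Y-Y'$ have the same law. Equivalently, strong twins have the same PDD under every distortion $\rho(x,y)=f(x-y)$.

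Put $H_m(X)=H(\lfloor mX\rfloor)$. The RID is $d_I(X)=\lim_{m\to\infty}H_m(X)/\log m$. Let $D_L(X)$ be the least mean squared error of a codebook with $L$ words. Let $\mu_L(X)\ge D_L(X)$ be the expected error when the words are independent copies of $X$. Propositions 1 and 2 of [5] state that
$$2d_P(X)\le d_I(X),\qquad \mu_L(X)\ge\underline\mu_L(X):=\int_0^\infty(1-\tilde F_X(r))^L\,dr,\tag{1}$$
the first whenever both limits exist.

We use the following standard facts (see [1, 2]).

- $H(\lfloor X\rfloor)$ is bounded in terms of $E\|X\|$ and the ambient dimension.
- $H_m(\phi(X))\le H_m(X)+O(1)$ for Lipschitz $\phi$, and $H_m$ is increasing in $m$ up to $O(1)$.
- For a finite mixture, $H_m$ is the weighted average over the components, up to $O(1)$.
- A source in $\mathbb R^N$ has RID at most $N$, with equality if it has a density.

We write $\hat f(\xi)=\int e^{i\xi x}f(x)\,dx$ and $\langle x\rangle=1+|x|$. Positive constants $c,C$ may change from line to line.

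## 3. Limits of the PDD-based framework

We first bound the RID of a twin. We then construct strong twins, move them into higher-dimensional spaces, and compare their quantization errors.

### 3.1. What the PDD determines about the RID

**Proposition 1.** *Let $X\in\mathbb R^N$ and $Y$ be twins whose RIDs exist.*

*(a) If they are strong twins, then $d_I(X)\le 2d_I(Y)$.*

*(b) If $X$ gives no mass to any affine hyperplane, then $d_I(X)\le 2N\,d_I(Y)$.*

*(c) If $d_I(X)=N$, then $d_I(Y)\ge1/2$.*

*Proof.* (a) Conditioning on $X'$ gives $H_m(X)\le H_m(X-X')+O(1)$. Also $H_m(Y-Y')\le 2H_m(Y)+O(1)$.

(b) Let $\Delta=\|X-X'\|$. It has the law of a Lipschitz function of $(Y,Y')$, so $H_m(\Delta)\le2H_m(Y)+O(1)$.

Take further independent copies $A_1,\dots,A_N$ of $X$. By hypothesis, $\delta=\det(A_1-X,\dots,A_N-X)$ is almost surely nonzero. Let $E_\eta$ be the event that $|\delta|\ge\eta$ and all $N+1$ points have norm at most $1/\eta$. On this event, the volume spanned by $A_2-A_1,\dots,A_N-A_1$ is bounded below. So is the distance from $X$ to the hyperplane through the $A_i$.

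Suppose that $E_\eta$ holds and that we know the $A_i$ and the integers $\lfloor m\|X-A_i\|\rfloor$. Differences of squared distances locate the projection of $X$ on that hyperplane within $C_\eta/m$. One of the distances then gives the height of $X$ within $C_\eta/m$, and the sign of $\delta$ gives its side. Outside $E_\eta$, there are at most $m^N$ values of $\lfloor mX\rfloor$ once $\lfloor X\rfloor$ is known. Since $X$ is independent of the $A_i$,
$$H_m(X)\le H(\lfloor X\rfloor)+\log 3+NH_m(\Delta)+C_\eta+P[E_\eta^c]\,N\log m.$$
Divide by $\log m$, let $m\to\infty$, and then let $\eta\to0$.

(c) Mass $p$ on a hyperplane forces $d_I(X)\le N-p$. Hence (b) applies. ∎

### 3.2. Strong twins with different RIDs

**Proposition 2.** *For $0<s<N$ there is a source $Y\in\mathbb R^N$ with $2d_P(Y)=d_I(Y)=s$ such that the set of RIDs of its strong twins is exactly $[s,\min(2s,N)]$.*

We build each coordinate from independent digits. Each digit may have either of two laws, whose characteristic functions have the same modulus.

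**Two laws on a cyclic group.** Let $q$ be prime, let $b\ge2$, and put $n=1+q+\dots+q^b$. Singer's theorem [16] gives a set $S\subset\mathbb Z_n$ of size $1+q+\dots+q^{b-1}$ in which every nonzero residue occurs as a difference exactly $|S|-q^{b-1}$ times. For $b=1$, the set $S=\{0\}$ has the same property. Define
$$p^{\rm sparse}=\mathrm{Unif}(S),\qquad p^{\rm spread}=(1-\epsilon)\,\mathrm{Unif}(\mathbb Z_n)+\epsilon\,\delta_0,\qquad \epsilon=\frac{q^{(b-1)/2}}{|S|}\asymp|S|^{-1/2}.$$
Write $\hat p(l)=\sum_a p(a)e^{2\pi i al/n}$. Both laws satisfy $|\hat p(l)|=\epsilon$ for every $l\not\equiv0 \pmod n$.

**From residues to real digits.** We use the classical device of periodizing a compactly supported characteristic function [17]. Fix an even integer $J\ge8$. Let $w$ be the convolution of $(\sin(x/J)/x)^J$ with a Gaussian, normalized to be a probability density. Then $w$ is even and $w(x)\asymp\langle x\rangle^{-J}$. Its transform is a spline of degree $J-1$ times a Gaussian. Thus $\hat w$ is nonnegative, is supported in $[-1,1]$, and has finite norm
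$$\|\hat w\|_*,\qquad\text{where}\quad\|f\|_*=\sum_{i=0}^{J-1}\|f^{(i)}\|_\infty/i!.$$
This is a submultiplicative norm on the Sobolev space $W^{J-1,\infty}(\mathbb R)$. Bounds on highest derivatives are understood almost everywhere.

Poisson summation gives $\sum_{l\in\mathbb Z}w(x+l)=1$. Therefore, for a law $p$ on $\mathbb Z_n$, the formula
$$P[T=j/n]=w(j/n)\,p(j\bmod n),\qquad j\in\mathbb Z,$$
defines a random *digit* $T$. Its residue $nT\bmod n$ has law $p$, and $E|T|^{J-2}\le C$ uniformly in $n$ and $p$. Poisson summation also gives
$$Ee^{i\xi T}=\sum_{l\in\mathbb Z}\hat p(l)\,\hat w(\xi-2\pi l).\tag{2}$$
At most one term is nonzero for each $\xi$. Hence the modulus of (2) is the same for $p^{\rm sparse}$ and $p^{\rm spread}$.

**The sequence of scales.** Fix $\sigma\in(0,1)$. If $\sigma<1/2$, put $b=1$. Otherwise choose $b\ge3$ with $1-1/b>\sigma$. Write
$$\sigma=\alpha(1-1/b)+(1-\alpha)/2,\qquad 0\le\alpha<1.$$
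Let $b_k=b$ on a set of positive integers of natural density $\alpha$, and let $b_k=2$ elsewhere. Choose a prime $q_k\in[k^{4b/b_k},2k^{4b/b_k}]$, and let $n_k,S_k,\epsilon_k$ correspond to $(q_k,b_k)$. Put $M_0=1$ and $M_k=n_1\cdots n_k$.

Since $n_k\asymp k^{4b}$, both $C^k$ and $n_{k+1}^C$ are $M_k^{o(1)}$. Moreover, a set of indices with a natural density contributes that same fraction of $\log M_k$ in the limit. In particular,
$$\prod_{j\le k}|S_j|=M_k^{\sigma+o(1)},\qquad\prod_{j\le k}\epsilon_j=M_k^{-\sigma/2+o(1)}.\tag{3}$$
When $b_k\ge2$, we have $\epsilon_k<1$ and $\epsilon_k\le Ck^{-b}$.

For $A\subset\mathbb N$, let $p_k$ be the spread law on $\mathbb Z_{n_k}$ if $k\in A$, and the sparse law otherwise. With independent digits $T_k$ built from these laws, define
$$V^A=\sum_{k\ge1}\frac{T_k}{M_{k-1}}.$$
We can write $M_kV^A=\Sigma_k+R_k$, where the integer $\Sigma_k$ comes from the first $k$ digits and $R_k$ from the rest. Minkowski's inequality gives $E|R_k|^{J-2}\le C$ for all $k\ge0$.

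**Lemma 1.** *The sources $V^A$ are strong twins, and every number in $[\sigma,\min(2\sigma,1)]$ is the RID of one of them. The source $V=V^\emptyset$ has RID $\sigma$. As $r\to0$, both $\sup_xP[|V-x|\le r]$ and $P[|V-V'|\le r]$ equal $r^{\sigma+o(1)}$.*

*Proof.* By (2), $|Ee^{i\xi V^A}|^2$ does not depend on $A$. This proves that the sources are strong twins.

The variables $\lfloor T_1\rfloor,\dots,\lfloor T_k\rfloor,\lfloor R_k\rfloor$ have joint entropy $O(k)$. Given them, $\lfloor M_kV^A\rfloor$ and the first $k$ residues determine each other, by uniqueness of mixed-radix expansions. Hence
$$H_{M_k}(V^A)=\sum_{j\le k}H(p_j)+O(k).$$
A sparse law has entropy $\log|S_j|$. A spread law has entropy $0$ if $b_j=1$, and otherwise has entropy between $(1-\epsilon_j)\log n_j$ and $\log n_j$. Let $A$ contain an asymptotic fraction $t$ of each of the two classes of indices. Since $\log M_{k+1}\sim\log M_k$, the RID exists and equals $(1-t)\sigma+t\min(2\sigma,1)$.

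Now take $A=\emptyset$. Because $\Sigma_k=n_k\Sigma_{k-1}+n_kT_k$, the value of $\Sigma_k$ fixes the $k$th residue. Together with $T_k$, it also fixes $\Sigma_{k-1}$. Induction gives $P[\Sigma_k=a]\le\prod_{j\le k}|S_j|^{-1}$ for every $a$. Conditioning on $R_k$, we obtain
$$P[|V-V'|\le M_k^{-1}]\le\sup_xP[|V-x|\le M_k^{-1}]\le3\prod_{j\le k}|S_j|^{-1}.$$
By Jensen's inequality, the left side is at least $\exp(-H_{M_k}(V))$. Both bounds are $M_k^{-\sigma+o(1)}$, and monotonicity extends them to all $r$. ∎

*Proof of Proposition 2.* Take $\sigma=s/N$, and let $Y$ have $N$ independent coordinates distributed as $V^\emptyset$. Lemma 1 gives $2d_P(Y)=d_I(Y)=s$. Using $V^A$ for the coordinates gives strong twins with every stated RID. Other values are excluded by (1), Proposition 1(a) and the bound $d_I\le N$. ∎

### 3.3. Twins in every ambient dimension

**Proposition 3.** *For every $s\ge1/2$ there is a source $Y\in\mathbb R^{N_0}$, where $N_0=\lfloor s\rfloor+1$, with $2d_P(Y)=d_I(Y)=s$ and the following property. For every integer $N>s$, the set of RIDs of the twins of $Y$ in $\mathbb R^N$ is exactly $[s,N]$. One of these twins has a density on $\mathbb R^N$.*

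**Remark.** By Proposition 1(c), no such source exists for $s<1/2$. The case $s=1/2$ attains equality in Proposition 1(b) for every $N$.

Throughout this subsection, $\sigma\in[1/2,1)$, $\gamma=(1-\sigma)/8$ and $V=V^{\mathbb N}$. We split the law of $V$ into smooth pieces and give each piece a small random displacement orthogonal to the line. This changes the distances, and we cancel the change exactly by adding an odd function to each piece. The first lemma provides the lower bound that keeps the corrected pieces nonnegative.

**Lemma 2.** *The source $V$ has a density $\sum_{k\ge0}f_k$, where each $f_k$ is even and:*

*(i) $\hat f_k\ge0$, $\hat f_k$ is supported in $[-M_k,M_k]$, and $\sum_k\|\hat f_k\|_*<\infty$;*

*(ii) $f_k(x)\ge cM_k^{1/2+2\gamma}\langle M_kx\rangle^{-J}$ for all $k$ and $x$.*

*Proof.* Generate the $j$th digit by first tossing a coin. It selects the residue law $\delta_0$ with probability $\epsilon_j$, and the uniform law otherwise. Since $\sum\epsilon_j<\infty$, the last index $I$ at which $\delta_0$ is selected is almost surely finite. Set $I=0$ if there is no such index, and let $f_k(x)\,dx=P[V\in dx,\ I=k]$.

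Given the coins, (2) expresses the characteristic function of $V$ as a product of even nonnegative factors. The $j$th factor has $\|\cdot\|_*$-norm at most $1+C/M_{j-1}$. Thus $\hat f_k$ is even and nonnegative, and $\|\hat f_k\|_*\le C\,P[I=k]$.

If the $j$th coin selects the uniform law, its factor equals $\hat w(\xi/M_{j-1})$ whenever $|\xi|\le M_j$. In particular, it vanishes for $M_{j-1}<|\xi|\le M_j$. On $\{I=k\}$, the product of the factors with $j>k$ therefore equals $\prod_{j\ge k}\hat w(\xi/M_j)$ for every $\xi$. This proves (i), including the existence of the densities.

The last product is the characteristic function of $\sum_{j\ge k}\zeta_j/M_j$, where the $\zeta_j$ are independent with density $w$. This sum has density $M_k\,Ew(M_kx-\zeta)$ for a variable $\zeta$ with $E|\zeta|\le C$. The density is therefore at least $cM_k\langle M_kx\rangle^{-J}$.

Finally, consider the event that exactly the first $k$ coins select $\delta_0$ and that $T_1=\dots=T_k=0$. By (3), its probability is
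$$w(0)^k\prod_{j\le k}\epsilon_j\prod_{j>k}(1-\epsilon_j)=M_k^{-\sigma/2+o(1)}.$$
Since $1-\sigma/2=1/2+4\gamma$, (ii) follows. ∎

**Lemma 3.** *For $N\ge2$ and $\lambda\in(0,1]$, the source $V$ has a twin in $\mathbb R^N$ whose law is a mixture of a density on $\mathbb R^N$, with weight $\lambda$, and a density on a line, with weight $1-\lambda$. This twin has RID $1+\lambda(N-1)$.*

*Proof.* We will choose displacement sizes $1\ge\tau_0\ge\tau_1\ge\cdots>0$. All constants below are independent of these sizes. Constants $C_l$ may depend on the index $l$, while $c$ and $C$ may not.

**Step 1: the effect of a displacement.** Let $Z=B\,\Xi\,G$ be a product of independent factors, where $B$ is Bernoulli($\lambda$), $\Xi$ is standard normal, and $G$ is standard Gaussian in $\mathbb R^{N-1}$. Given $B=1$, the vector $Z$ has a density.

The squared norm $\|\tau_jZ-\tau_kZ'\|^2$ has the law of $(\tau_j^2B\,\Xi^2+\tau_k^2B'\,\Xi'^2)\|G\|^2$. Passing to polar coordinates for $(\Xi,\Xi')$, we can write this law as that of $W\|\Phi\|^2$. Here $\Phi$ is standard Gaussian in $\mathbb R^2$ and independent of $W$, and
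$$W=U\|G\|^2,\qquad U=\tau_j^2B\cos^2\Theta+\tau_k^2B'\sin^2\Theta,$$
with $\Theta$ an independent uniform angle. For $y\ge0$, define
$$\kappa_{jk}(y)=E[We^{-Wy/2}]=(N-1)\,E\big[U(1+Uy)^{-(N+1)/2}\big].$$
Put $l=\min(j,k)$. Since $U\le\tau_l^2\le1$,
$$0<\kappa_{jk}(y)\le C\min(\tau_l^2,y^{-1}),\qquad|\kappa_{jk}^{(i)}(y)|\le C\langle y\rangle^{-i}\kappa_{jk}(y)\quad(i\le J).\tag{4}$$

For $z\in\mathbb R^3$, the average of $e^{i\xi\omega\cdot z}$ over the unit sphere is $\sin(\xi\|z\|)/(\xi\|z\|)$, and $\omega_1$ is uniform on $[-1,1]$. Taking $z=(t,\sqrt W\Phi)$ and averaging over $\Phi$ gives
$$E_\Phi\frac{\sin(\xi\|z\|)}{\|z\|}=\int_0^\xi\cos(\eta t)\,e^{-W(\xi^2-\eta^2)/2}\,d\eta.$$
Differentiate in $\xi$ and average over $W$ to obtain
$$E\cos\Big(\xi\sqrt{t^2+\|\tau_jZ-\tau_kZ'\|^2}\Big)=\cos(\xi t)-\xi\int_0^\xi\cos(\eta t)\,\kappa_{jk}(\xi^2-\eta^2)\,d\eta.\tag{5}$$
Accordingly, for an even function $a$, we define the even function
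$$\mathcal K_{jk}a(\xi)=\frac1\xi\int_0^\xi a(\eta)\kappa_{jk}(\xi^2-\eta^2)\,d\eta=\int_0^1a(\xi y)\,\kappa_{jk}(\xi^2(1-y^2))\,dy.$$

**Step 2: estimates for $\mathcal K_{jk}$.** Write
$$[f](\xi)=\sum_{i=0}^{J-1}\langle\xi\rangle^i\Big(|f^{(i)}(\xi)|+|(\xi f)^{(i+1)}(\xi)|\Big).$$
Let $a$ be even and supported in $[-M_l,M_l]$, where $l=\min(j,k)$. We claim that
$$[\mathcal K_{jk}a](\xi)\le C\,\mathcal K_{jk}|a|(\xi)+C_l\tau_l^2\|a\|_*\,1\{|\xi|\le2M_l\},\tag{6}$$
$$[\mathcal K_{jk}a](\xi)\le C_l\tau_l^{2\gamma}\|a\|_*\langle\xi\rangle^{2\gamma-3}.\tag{7}$$

For $|\xi|\le2M_l$, differentiate the second formula for $\mathcal K_{jk}a$ up to $J-1$ times. Do the same with
$$(\xi\mathcal K_{jk}a)'=a(\xi)\kappa_{jk}(0)+2\xi^2\int_0^1a(\xi y)\,\kappa_{jk}'(\xi^2(1-y^2))\,dy.$$
By (4), every term is at most $C_l\tau_l^2\|a\|_*$. This gives both claims in this range.

For $\xi>2M_l$, we have $\xi\mathcal K_{jk}a=\int_0^{M_l}a(\eta)\kappa_{jk}(\xi^2-\eta^2)\,d\eta$, with $\xi^2-\eta^2\ge3\xi^2/4$. The chain rule and (4) give
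$$|\partial_\xi^i\kappa_{jk}(\xi^2-\eta^2)|\le C\xi^{-i}\kappa_{jk}(\xi^2-\eta^2)\qquad(i\le J),$$
which proves (6). Also $\mathcal K_{jk}|a|\le CM_l\|a\|_\infty\,\xi^{-1}\min(\tau_l^2,\xi^{-2})$. The minimum is at most $\tau_l^{2\gamma}\xi^{2\gamma-2}$, which proves (7). Negative $\xi$ follow by symmetry.

**Step 3: solving for the correction.** Choose a smooth even function $\psi$, nonincreasing in $|\xi|$, equal to $1$ on $[-1/2,1/2]$ and supported in $[-1,1]$. Put $\chi_0=\psi$ and
$$\chi_k(\xi)=\psi(\xi/M_k)-\psi(\xi/M_{k-1})\qquad(k\ge1).$$
These functions are nonnegative and sum to $1$. They satisfy $|\chi_k^{(i)}|\le C\langle\xi\rangle^{-i}$ for $i\le J$, and $\chi_j\chi_k=0$ when $|j-k|\ge2$.

Let $\mathcal H$ be the complete metric space of even functions $h\ge0$ with $\|h\|_*\le1$. For $h\in\mathcal H$, define
$$a_{jk}=\hat f_j\hat f_k+\chi_j\chi_kh,\qquad g=\sum_{j,k\ge0}\mathcal K_{jk}a_{jk}.$$
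Each $a_{jk}$ is even, nonnegative and supported in $[-M_l,M_l]$. By Lemma 2(i), $\sum_{\min(j,k)=l}\|a_{jk}\|_*\le C$ for every $l$.

The function $g_0=\mathcal K_{00}(\hat f_0^2)$ is continuous and strictly positive, and $g\ge g_0$. Among the sizes, it depends only on $\tau_0$. The formula for $\kappa_{00}$ shows that $g_0\ge c\tau_0^2$ on $[-2,2]$. Given $\tau_0$, choose the other sizes successively so that
$$C_l\tau_l^{2\gamma}\le2^{-l}\min\Big\{\tau_0^{2\gamma},\ \min_{|\xi|\le2M_l}g_0(\xi)\Big\}\qquad(l\ge1).\tag{8}$$
Summing (7) and (6), respectively, now gives
$$[g]\le C\tau_0^{2\gamma}\langle\xi\rangle^{2\gamma-3},\qquad[g]\le Cg.\tag{9}$$
For the second bound, the indicator terms in (6) sum to at most $Cg_0$. This follows from (8) for $l\ge1$, and from $g_0\ge c\tau_0^2$ for $l=0$.

The first bound in (9) gives $\|\xi^2g\|_*\le C\tau_0^{2\gamma}$. Applying (7) to differences shows in the same way that $h\mapsto\xi^2g$ has Lipschitz constant at most $C\tau_0^{2\gamma}$. For small $\tau_0$ this map is a contraction of $\mathcal H$. From now on, $h$ is its fixed point:
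$$h=\xi^2\sum_{j,k}\mathcal K_{jk}a_{jk}.\tag{10}$$

**Step 4: positivity.** Put $v=\xi\sqrt g$, so that $v$ is odd and $v^2=h$. Since $v'=(g+(\xi g)')/(2\sqrt g)$, the two bounds in (9) give
$$|v^{(i)}(\xi)|\le C\langle\xi\rangle^{1-i}\sqrt{g(\xi)}\le C\tau_0^\gamma\langle\xi\rangle^{\gamma-1/2-i}\qquad(0\le i\le J).$$
Define real odd functions $u_k$ by $\hat u_k=\sqrt{-1}\,\chi_kv$. On the support of $\chi_k$ we have $M_k/(2n_k)\le\langle\xi\rangle\le2M_k$, with $n_0=1$. Hence
$$\|\hat u_k^{(i)}\|_1\le C\tau_0^\gamma\, n_k^{J+1}M_k^{1/2+\gamma-i}\qquad(0\le i\le J).$$
Use Fourier inversion with $i=0$ and $i=J$, together with $n_k^{J+1}\le CM_k^\gamma$. This gives
$$|u_k(x)|\le C\tau_0^\gamma M_k^{1/2+2\gamma}\langle M_kx\rangle^{-J}.$$
By Lemma 2(ii), a sufficiently small $\tau_0$ makes $|u_k|\le f_k$ for all $k$ simultaneously.

**Step 5: the twin.** Each $u_k$ has integral zero. We may therefore choose $(I,X_1)$, independently of $Z$, with law
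$$P[I=k,\ X_1\in dx]=(f_k+u_k)(x)\,dx.$$
Set $X=(X_1,\tau_IZ)$. It has finite second moment because $f_k+u_k\le2f_k$. Conditioning on $B$ gives the stated mixture, and hence the stated RID.

Since $\hat f_k$ is real and $\hat u_k$ is purely imaginary,
$$E\big[\cos(\xi(X_1-X_1'));\ I=j,\ I'=k\big]=\hat f_j\hat f_k+\chi_j\chi_kv^2=a_{jk}.$$
Equations (5) and (10) then give
$$E\cos(\xi\|X-X'\|)=\sum_{j,k}\big(a_{jk}-\xi^2\mathcal K_{jk}a_{jk}\big)=\Big(\sum_k\hat f_k\Big)^2+h-h=E\cos(\xi|V-V'|).$$
The cosine transform determines a law on $[0,\infty)$, so $X$ and $V$ are twins. ∎

*Proof of Proposition 3.* Take $\sigma=s/N_0$, which lies in $[1/2,1)$. Let $Y$ be the source of Proposition 2 in $\mathbb R^{N_0}$. Its strong twins, embedded in $\mathbb R^N$, give all RIDs in $[s,N_0]$. The one with coordinates $V^{\mathbb N}$ has a density on $\mathbb R^{N_0}$.

If $N>N_0$, replace one of these coordinates by an independent twin in $\mathbb R^{N-N_0+1}$ from Lemma 3. Squared distances add over independent blocks, so the PDD is unchanged. The RID becomes $N_0+\lambda(N-N_0)$, and $\lambda=1$ gives a density on $\mathbb R^N$. Values outside $[s,N]$ are excluded by (1) and the bound $d_I\le N$. ∎

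### 3.4. Consequences for RCQ and optimal quantization

The integer $J$ has so far been arbitrary. Put $\theta=1-4/J$. Choose $J$ large enough that $\theta(s+2)\ge2$, and also $\theta s\ge2$ if $s>2$.

**Proposition 4.** *Let $Y$ be the source of Proposition 3, and let $X$ be a twin with a density on $\mathbb R^N$. As $L\to\infty$:*

*(a) $\underline\mu_L(X)=\underline\mu_L(Y)=L^{-2/s+o(1)}$ and $D_L(Y)=L^{-2/s+o(1)}$;*

*(b) if $s>2$, then $\mu_L(Y)=L^{-2/s+o(1)}$;*

*(c) $\mu_L(X)\ge D_L(X)\ge cL^{-2/N}$.*

**Remark.** For $s>2$, part (b) shows that no valid RCQ lower bound computed from the PDD has a better exponent than (1) at this PDD. Yet (1) underestimates the error of $X$ by a factor of at least $L^{2/s-2/N-o(1)}$. For $s=1/2$, reaching a given small error takes asymptotically at least $2N$ times as many bits for $X$ as for $Y$.

*Proof.* Lemma 1 gives $\tilde F_Y(r)=r^{s/2+o(1)}$. For every $r>0$,
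$$r(1-\tilde F_Y(r))^L\le\underline\mu_L(Y)\le r+(1-\tilde F_Y(r))^{L-1}E\|Y-Y'\|^2.$$
Taking $r=L^{-2/s\pm\eta}$ with $\eta$ small gives the exponent of $\underline\mu_L$, as in [6, Lemma 1].

By Lemma 1, any $L$ balls of radius $L^{-1/s-\eta}$ have total $Y$-probability tending to zero. Hence $\mu_L(Y)\ge D_L(Y)\ge L^{-2/s-o(1)}$. By absolute continuity, any $L$ balls of radius $cL^{-1/N}$ have total $X$-probability at most $1/2$ if $c$ is small. This proves (c).

It remains to prove the upper bounds for $Y$. Let the word $\omega_k$ consist of the first $k$ digits of all coordinates of $Y$, and let $\pi(\omega)$ be the probability of a word. Put $\beta=2/J$. Since $\sup_x\sum_lw(x+l)^\beta<\infty$, (3) gives
$$\sum_{\omega\text{ of length }k}\pi(\omega)^\beta\le M_k^{(1-\beta)s+o(1)}.\tag{11}$$

Fix a depth $K$. For each of the two codebooks below, we define a random level $Q\in\{0,\dots,K\}$. On $\{Q=k\}$, the distance from $Y$ to the codebook will be at most $M_k^{-1}$ times a variable with bounded $(J-2)$th moment. Hölder's inequality then bounds the mean squared error by
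$$C\sum_{k=0}^KM_k^{-2}\,P[Q=k]^{(J-4)/(J-2)}.\tag{12}$$
Note that $(1-\beta)(J-4)/(J-2)=\theta$.

*A fixed codebook.* Retain a word of length $k\le K$ if its probability is at least $t_k=M_k^2/M_K^{s+2}$. The codebook consists of the partial sums of the retained words, including $0$ for the empty word. By (11), its size is at most
$$\sum_{k\le K}t_k^{-\beta}M_k^{(1-\beta)s+o(1)}\le M_K^{s+o(1)},$$
where we used $s\ge\beta(s+2)$.

Let $Q$ be the largest $k\le K$ for which $\omega_k$ is retained. On $\{Q=k\}$, the distance to the codebook is at most $\|R_k\|/M_k$, where $R_k$ now denotes the vector of remainders. For $k<K$, (11) gives
$$P[Q=k]\le P[\pi(\omega_{k+1})<t_{k+1}]\le M_K^{o(1)}(M_k/M_K)^{(1-\beta)(s+2)}.$$
Since $\theta(s+2)\ge2$, the sum (12) is at most $M_K^{-2+o(1)}$. As $\log M_{K+1}\sim\log M_K$, this proves (a).

*A random codebook.* Choose $K$ with $M_K^s\le L<M_{K+1}^s$. Let $Q$ be the largest $k\le K$ for which some codeword shares the word $\omega_k$ with $Y$. For fixed $k$, the choice of the first such codeword depends only on the first $k$ levels of digits. Its remainder $\tilde R_k$ therefore has the law of $R_k$, and its distance from $Y$ is $\|R_k-\tilde R_k\|/M_k$.

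For $k<K$, the inequality $(1-\pi)^L\le(L\pi)^{\beta-1}$ and (11) give
$$P[Q=k]\le\sum_{\omega\text{ of length }k+1}\pi(\omega)(1-\pi(\omega))^L\le M_K^{o(1)}(M_k/M_K)^{(1-\beta)s}.$$
Since $\theta s\ge2$, the sum (12) is again at most $M_K^{-2+o(1)}$. This proves (b). ∎

## 4. Explicit examples

We give two small examples that can be checked by hand.

**One digit.** For $q=b=2$, take $S=\{1,2,4\}\subset\mathbb Z_7$ and $\epsilon=\sqrt2/3$. Under both the sparse and the spread law, the difference of two samples is $0$ with probability $1/3$ and equals each other residue with probability $1/9$. As $q$ grows with $b=2$, the ratio of the two entropies tends to $2$.

**Gaussian scale mixtures.** Twins of different integer dimensions are easy to simulate. Let $\Gamma_a$ be a unit-scale gamma variable of shape $a$, and let $G_d$ be an independent standard Gaussian vector in $\mathbb R^d$. Put
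$$Y=\sqrt{\Gamma_{N/4}}\;G_d\in\mathbb R^d,\qquad X=\sqrt{\Gamma_{d/4}}\;G_N\in\mathbb R^N.$$
Gamma shapes add under independent sums, and $\|G_d\|^2$ has the law of $2\Gamma_{d/2}$. Hence both $\|Y-Y'\|^2$ and $\|X-X'\|^2$ have the law of $2\Gamma_{d/2}\Gamma_{N/2}$, with independent factors. Both sources have densities, so their RIDs are $d$ and $N$.

With $d=10$ and $N=784$, no number of independently sampled pair distances distinguishes a ten-dimensional source from one with a density on a space the size of an MNIST image. This family reaches the ratio $N$. The optimal ratio $2N$ requires a source of dimension at most $1/2$, as in Section 3.

## 5. Conclusions

The inequalities $2d_P\le d_I\le N$ can be all that the complete squared-error PDD says about the RID. For a given $s=2d_P<N$, a single PDD can allow the entire interval $[s,N]$ if and only if $s\ge1/2$. Among sources that give no mass to hyperplanes, the RID is at most $2N$ times that of any twin. Access to all difference distortions reduces this factor to $2$, and both factors are attained.

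These are worst-case results. The full-dimensional twins necessarily have densities outside $L^2$, since a square-integrable density has $2d_P=N$. We have not determined the exact range of RIDs of twins when $s<1/2$ and $N\ge2$, nor whether the extremal pairs can have compact support.
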